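# How Fast and How Far Contrastive RL Pushes Visited States Away from the Goal

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-goal contrastive reinforcement learning (SGCRL) is thought to explore because its critic makes visited states dissimilar to the goal. Bastankhah et al. derived this effect, without a rate, for disjoint positive pairs, a symmetric initialization, and a representation dimension $d$ much larger than the number $N$ of pairs. We prove quantitative versions that allow $N\gg d$, a constant step size $\eta$, any initialization perturbed by Gaussian noise of size $\sigma$, and overlapping trajectories that satisfy a locality condition. For disjoint pairs, the mean goal similarity falls below $\varepsilon$ within $O(\log(2/\sigma)/(\eta\varepsilon))$ steps and stays there, provided $N$ and $d$ each exceed a polynomial in $1/\sigma$ and $1/\varepsilon$. The iterates converge, and almost surely the limiting mean squared similarity is $1/d+O(1/N+d^{-3/2})$. Low-rank representations therefore become nearly isotropic rather than exactly orthogonal to the goal. Analogous bounds hold for mazes.

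## 1 Introduction

An SGCRL agent is commanded to reach one distant goal, and it explores systematically long before its first success [2, 3]. Bastankhah et al. [1] explain this behavior through *$\psi$-similarity*, the inner product between the representations of a state and of the goal. The actor treats this quantity as a reward, and the critic lowers it in regions that have been searched in vain. Their main theorem (Theorem 2 of [1], stated in full as Theorem 3) concerns the critic. It asserts that normalized InfoNCE updates make the representations of visited states orthogonal to the goal.

That theorem describes an idealized regime. Its argument treats $2N$ noise vectors as exactly orthogonal to one another and to the goal, which requires $d>2N$. It also discards terms of order $\eta^2$ and $1/N$ at every step. The experiments in [1] instead use dimensions 16 and 64 with batches of 128 and 256, and they identify low rank as essential. The theorem further requires that no state occurs in two positive pairs and that all representations start from a common center. Its authors note that this symmetry fails in practice [1, Appendix D.5].

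We ask: *does the critic still prune visited states without these assumptions, and if so, how quickly and how completely?* We give three answers.

- **Goal similarity decays at a rate governed by the local structure of the data, independently of the dataset size.** This holds from any perturbed initialization (Theorem 1).
- **The limit is nearly isotropic**, which leaves a root-mean-square similarity of about $1/\sqrt d$. In particular, exact orthogonality fails almost surely when $N\gg d\gg1$ (Theorem 2).
- In the setting of [1], **a dimension logarithmic in $N$ suffices to prune every individual state**. Their equilibrium conclusion is recovered rigorously as $d\to\infty$ (Theorem 3).

## 2 Related Work

The closest work is [1], whose model we adopt. Much of the theory of contrastive geometry concerns minimizers. It covers alignment and uniformity [5], the regular simplex [6], large-batch energies [7], and near-minimizers of supervised losses [8]. Recent work on contrastive RL takes uniformity as an assumption [4]. On the dynamical side, Calder and Lee [9] prove separation once a spectral condition on the neural kernel is met, and Harker and Bhaskara [10] analyze DeepWalk on block models. Our results concern the iterates of normalized InfoNCE. They need no cluster structure and no hypothesis about the trajectory.

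Several of our tools are borrowed. HaoChen et al. [11] studied contrastive learning through the graph of positive pairs. Linderman and Steinerberger [12] analyzed t-SNE as averaging on a graph plus a repulsive error. We use the same decomposition, although our repulsion is small only in certain directions. Summing the Hessian over projected directions is standard for optimization on products of spheres [13, 14, 15], and we combine it with IMS localization from spectral theory [17]. Theorem 2 is an approximate InfoNCE analogue of the result that local minimizers of the frame potential are tight frames [16]. Convergence and saddle avoidance follow the arguments of [18, 19].

## 3 Preliminaries

**Problem setup.** The dataset is a list of $N$ positive pairs $(x,y)$, where the *anchor* $x$ is a state–action pair and $y$ is a *future* state. Anchors and futures may repeat. If none does, we say that the pairs are *disjoint*.

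We write $\mathbb E_+$ for the average over positive pairs, $\mathbb E_x$ and $\mathbb E_y$ for its marginals, and $\mathbb E_-=\mathbb E_x\mathbb E_y$. The index $i$ ranges over the disjoint union of the distinct anchors and the distinct futures. On this set, $\mu$ is the equal mixture of the two marginals.

The representations $u_x=\phi(x)$ and $v_y=\psi(y)$ are free unit vectors in $\mathbb R^d$, with $d\ge2$. We denote them collectively by $W=(w_i)$. The goal is absent from the data, and its representation is a unit vector $z$.

**Critic updates.** Put $s_{xy}=\langle u_x,v_y\rangle$, $Z_y=\mathbb E_xe^{s_{xy}}$ and $K_{xy}=e^{s_{xy}}/Z_y$. Up to an additive constant, the backward InfoNCE loss is

$$\mathcal E(W)=1-\mathbb E_+s_{xy}+\mathbb E_y\log Z_y. \tag{1}$$

Let $Q$ be the Markov operator that averages over positive partners, so that $(QW)_x=\mathbb E_+[v_y\mid x]$ and $(QW)_y=\mathbb E_+[u_x\mid y]$. With repulsions $r_x=\mathbb E_yK_{xy}v_y$ and $r_y=\mathbb E_xK_{xy}u_x$, the update is

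$$w_i^{+}=\frac{w_i+\eta f_i}{\|w_i+\eta f_i\|},\qquad f_i=(QW)_i-r_i. \tag{2}$$

For disjoint pairs this is exactly the update of [1]. A repeated representation moves by the average of its per-occurrence gradients. Exchanging anchors and futures gives the same results for the forward loss.

Throughout, $0<\eta\le\eta_0$ for a small absolute constant $\eta_0$. The letter $C$ denotes absolute constants that may change from line to line, and the constants in $O(\cdot)$ are also absolute.

**Initialization.** Fix arbitrary centers $p_i$ with $\|p_i\|\le1$ and a noise level $\sigma\in(0,1]$. We set

$$w_i^0=\frac{p_i+\sigma\zeta_i}{\|p_i+\sigma\zeta_i\|},\qquad \zeta_i\overset{\text{iid}}{\sim}\mathcal N(0,I_d/d). \tag{3}$$

The initialization of [1] is the case $p_i=cz$ and $\sigma=\sqrt{1-c^2}$, with $|c|<1$.

**Locality of the data.** Join $x$ and $y$ by an edge if they form a positive pair. Given a horizon $t_0\ge1$, let $B_i$ be the ball of radius $t_0$ about $i$ in this graph, and put

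$$V=\max_i|B_i|\ge2,\qquad \nu=\max_i\mu(B_i).$$

For the limit we use a quantity that needs no horizon:

$$\rho=\min_{\chi}\ \max\Big\{\max_i\big(1-\langle\chi_i,(Q\chi)_i\rangle\big),\ \big\|\mathbb E_\mu\chi_i\chi_i^\top\big\|_{\rm op}\Big\}\le1. \tag{4}$$

The minimum is over unit vectors $\chi_i$ of any dimension. Thus $\rho$ is small when the data can be softly divided into small regions that rarely separate a positive pair. For disjoint pairs, $V=2$, $\nu=1/N$ and $\rho\le1/N$.

## 4 Contrastive updates prune explored regions in low dimension

Section 4.1 bounds the time needed to lower $\psi$-similarity, Section 4.2 identifies its limit, and Section 4.3 returns to the setting of [1]. All proofs are in Appendix A. Every bound stated for the futures $v_y$ also holds for the anchors $u_x$.

### 4.1 A region pays out a logarithmic amount of implicit reward

Attraction averages neighboring representations, and normalization rescales the result. While the loss is large, this rescaling is an expansion on average. Each small neighborhood in the graph carries its own noise direction. Averaging preserves that direction, and repulsion barely affects it, because repulsion is an average over the whole dataset.

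The component along this direction therefore grows exponentially in the accumulated loss. It starts at about $\sigma/\sqrt V$ and cannot exceed 1, so the accumulated loss is at most logarithmic.

**Theorem 1 (Finite-time pruning).** *There is an absolute constant $C$ with the following property. Suppose that $T=\eta t_0\ge1$ and*

$$T^3(\nu+1/d)\le(\sigma/V)^{C}. \tag{5}$$

*Put $\ell=\log(V/\sigma)$. For any centers in (3), with probability at least $1-d^{-2/3}$,*

$$\eta\sum_{t<t_0}\Big(\mathcal E(W^t)+\|\mathbb E_yv_y^t\|\Big)\le C\ell. \tag{6}$$

*On the same event, for every $t\ge t_0$ and every unit vector $z$,*

$$\big|\mathbb E_y\langle v_y^t,z\rangle\big|\le\frac{C\ell}{T},\qquad \mathbb E_y\langle v_y^t,z\rangle^2\le C\sqrt{\frac{\ell}{T}},\qquad \mathbb E_+\|u_x^t-v_y^t\|^2\le\frac{C\ell}{T}. \tag{7}$$

Condition (5) places no upper bound on $N$. The centers may be collapsed, clustered by room, or left over from training on an earlier buffer. Since (7) holds for all $z$ at once, it also covers several goals or a moving goal representation.

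### 4.2 Low-rank representations become isotropic

Many well-spread vectors in $\mathbb R^d$ have no reason to leave the direction $z$ unused. The next theorem shows that this direction ends up with the same share as any other.

**Theorem 2 (Limiting similarity).** *For every dataset, every $d\ge2$ and every initialization (3), the iterates converge. Almost surely, the limit satisfies, for every unit vector $z$,*

$$\big|\mathbb E_y\langle v_y,z\rangle\big|\le C(\rho+d^{-3/2}),\qquad \Big|\mathbb E_y\langle v_y,z\rangle^2-\frac1d\Big|\le C(\rho+d^{-3/2}), \tag{8}$$

*and $\mathbb E_+\|u_x-v_y\|^2\le C(\rho+d^{-2})$. The same holds if each representation has its own step size $\eta_i\in(0,\eta_0]$.*

The bounds do not depend on $\sigma$. The last sentence of the theorem covers the rule that sums the gradients of a repeated representation instead of averaging them.

By Markov's inequality, the states with similarity above $\varepsilon$ make up at most a fraction $C(\rho+1/d)/\varepsilon^2$ of the data. In the other direction, take disjoint pairs with $d\ge C$ and $N\ge Cd$. Then the mean squared similarity is at least $1/(2d)$. The exact orthogonality asserted in [1] therefore cannot hold for a fixed large dimension and a sufficiently large batch.

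### 4.3 A shared center gives guarantees for every state

The update never involves $z$. With arbitrary centers, a particular state may therefore end up at $z$, which is why Theorems 1 and 2 concern averages. The initialization of [1] allows a stronger conclusion.

**Theorem 3 (Pruning every state).** *Take $N\ge2$ disjoint pairs, $|c|<1$, $p_i=cz$ and $\sigma=\sqrt{1-c^2}$.*

*(a) For $\theta\in(0,1)$, with probability at least $1-\theta$, for all $t$,*

$$\max_i|\langle w_i^t,z\rangle|\le\frac2\sigma e^{-\eta t/8}+Ce^{C\eta t}\sqrt{\frac{\log(N/\theta)}{d}}.$$

*(b) Fix $N,c,\eta$ and let $d\to\infty$. In probability, the limiting representations satisfy $\langle w_i,z\rangle\to0$ for every $i$. Moreover, $s_{xy}\to1$ on positive pairs and $s_{xy}\to-1/(N-1)$ on all other pairs.*

By (a), for $\varepsilon\in(0,1)$, every similarity is at most $\varepsilon$ at step $\lceil8\eta^{-1}\log(4/(\sigma\varepsilon))\rceil$ as soon as $d\ge(2/(\sigma\varepsilon))^{C}\log(N/\theta)$. Part (b) is a rigorous form of the theorem of [1], valid for every batch size.

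## 5 Examples

We examine the scope of the theorems through two questions.

### 5.1 RQ1. Which datasets are local enough?

**Disjoint trajectories.** Suppose that each connected component of the graph has at most $V_0$ vertices and $\mu$-mass at most $\nu_0$. Then $V\le V_0$ and $\nu\le\nu_0$ at every horizon. Assigning one basis vector to each component in (4) gives $\rho\le\nu_0$.

For disjoint pairs and $\varepsilon\in(0,1)$, Theorem 1 thus gives mean similarity at most $\varepsilon$ after $O(\log(2/\sigma)/(\eta\varepsilon))$ steps whenever $\min(N,d)\ge(2/\sigma)^C\varepsilon^{-3}$.

**Overlapping trajectories in a maze.** Place the anchors and futures on an $L\times L$ grid with arbitrary walls, with at most $A$ of them per cell. Suppose that positive pairs are at most $R\ge1$ cells apart in each coordinate. Suppose also that each cell has $\mu$-mass at most $M/L^2\le1$. Then

$$V\le A(2Rt_0+1)^2,\qquad \nu\le\frac{M(2Rt_0+1)^2}{L^2},\qquad \rho\le\frac{CR\sqrt M}{L}.$$

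The first two bounds count cells. For the third, choose $\chi$ with Gram matrix $\exp(-\mathrm{dist}(i,j)^2/\lambda^2)$, using Euclidean distance and $\lambda^2=RL/\sqrt M\ge1$. The first quantity in (4) is at most $2R^2/\lambda^2$. The second is at most $\max_i\sum_j\mu_j\langle\chi_i,\chi_j\rangle\le CM\lambda^2/L^2$.

Theorem 1 therefore applies once $d$ and $L$ exceed a fixed polynomial in $A,R,M,t_0$ and $1/\sigma$. It gives mean similarity $O(\log(ARt_0/\sigma)/(\eta t_0))$, however large the maze is.

### 5.2 RQ2. Which dependencies are necessary?

Let $W_z$ be the configuration in which every representation equals $z$. It satisfies $f(W_z)=0$.

**The factor $\log(1/\sigma)$ is necessary.** Take the initialization of [1] with $c>0$. Then $\|W^0-W_z\|_{L^2(\mu)}\le C\sigma$ with probability at least $0.99$. The map $f$ is $C$-Lipschitz in this norm (Appendix A.2), and $\|w_i^+-w_i\|\le2\eta\|f_i\|$. So the distance at time $t$ is at most $C\sigma e^{C\eta t}$. The mean similarity thus exceeds $1/2$ while $\eta t\le C^{-1}\log(1/\sigma)-C$, which matches the dependence on $\sigma$ in (6).

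**The term $\rho$ is necessary.** With $N\le d/2$ disjoint pairs, the futures span at most $N$ dimensions. Some unit vector $z$ then has $\mathbb E_y\langle v_y,z\rangle^2\ge1/N\ge1/d+\rho/2$.

**Pruning can fail without locality.** Suppose that futures are independent of anchors. Jensen's inequality gives $\mathcal E\ge1=\mathcal E(W_z)$. By Lemma 3(c) below, iterates that start close enough to $W_z$ keep similarity near 1 forever.

## 6 Conclusion

The pruning mechanism proposed in [1] does not need high dimension relative to the data, a symmetric initialization, or disjoint pairs. Independent noise and temporally local data are enough. Low rank changes the end point: visited states retain a root-mean-square goal similarity of about $1/\sqrt d$.

**Limitations.** As in [1], we study full-batch updates of tabular representations on a fixed dataset. We do not bound the sample complexity of the complete actor–critic loop. Our constants, including the exponent in (5), are large and give no numerical guarantee at $d=16$. Theorem 1 uses averaged gradients for repeated representations, and we do not claim that the powers of $T$ in (7) are optimal.

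## References

[1] M. Bastankhah, G. Liu, D. Arumugam, T. L. Griffiths, B. Eysenbach. Demystifying the mechanisms behind emergent exploration in goal-conditioned RL. arXiv:2510.14129, 2025.

[2] G. Liu, M. Tang, B. Eysenbach. A single goal is all you need. ICLR, 2025.

[3] B. Eysenbach, T. Zhang, S. Levine, R. Salakhutdinov. Contrastive learning as goal-conditioned reinforcement learning. NeurIPS, 2022.

[4] J. Park et al. Hyperspherical contrastive representations unlock planning and exploration. arXiv:2610.20409, 2026.

[5] T. Wang, P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. ICML, 2020.

[6] J. Lu, S. Steinerberger. Neural collapse under cross-entropy loss. Appl. Comput. Harmon. Anal., 2022.

[7] Y. Cai, Z. Zhang, Y. Liu, J. Q. Shi. The geometric mechanics of contrastive representation learning. arXiv:2601.19597, 2026.

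[8] J. Wang et al. Internal discrepancy for contrastive learning. arXiv:2610.32729, 2026.

[9] J. Calder, W. Lee. Dynamics over landscape: the emergence of linear separability via spectral alignment in contrastive learning. arXiv:2503.10812.

[10] C. Harker, A. Bhaskara. Convergence guarantees for the DeepWalk embedding on block models. arXiv:2410.20248.

[11] J. Z. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[12] G. C. Linderman, S. Steinerberger. Clustering with t-SNE, provably. arXiv:1706.02582.

[13] A. S. Bandeira, N. Boumal, V. Voroninski. On the low-rank approach for semidefinite programs arising in synchronization and community detection. COLT, 2016.

[14] S. Mei, T. Misiakiewicz, A. Montanari, R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. COLT, 2017.

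[15] A. D. McRae, N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. arXiv:2307.02941.

[16] J. J. Benedetto, M. Fickus. Finite normalized tight frames. Adv. Comput. Math., 2003.

[17] H. Cycon, R. Froese, W. Kirsch, B. Simon. *Schrödinger Operators*. Springer, 1987.

[18] P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim., 2005.

[19] J. D. Lee et al. First-order methods almost always avoid strict saddle points. Math. Program., 2019.

[20] N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness. SIAM Review, 2011.

# Appendix

## A Theoretical results

### A.1 Estimates for the InfoNCE update

Write $\|W\|_\mu^2=\mathbb E_\mu\|w_i\|^2$, $P_i=I-w_iw_i^\top$, $\bar u=\mathbb E_xu_x$ and $\bar v=\mathbb E_yv_y$. We track the global quantities

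$$m=\|\bar u\|+\|\bar v\|,\qquad \Sigma=\mathbb E_\mu w_iw_i^\top,\qquad \Lambda=\|\Sigma\|_{\rm op},\qquad \mathcal A=\mathbb E_+(1-s)=\tfrac12\mathbb E_+\|u-v\|^2.$$

Here $\operatorname{tr}\Sigma=1$, and the second moments $\Sigma_u,\Sigma_v$ of the two sides are both $\preceq2\Sigma$. We also use the local quantities

$$g_i=w_i-f_i,\qquad \delta_i=1-\langle w_i,(QW)_i\rangle\ge0,$$

$$h_i=\langle w_i,g_i\rangle=\delta_i+\langle w_i,r_i\rangle,\qquad \beta_x=\mathbb E_yK_{xy}-1.$$

Note that $\mathbb E_x\delta_x=\mathbb E_y\delta_y=\mathcal A$ and $e^{-2}\le K\le e^2$. Since $\mathbb E_xK_{xy}=1$,

$$\mathbb E_xg_x=\bar u,\qquad \mathbb E_yg_y=\bar v+\mathbb E_x\beta_xu_x. \tag{9}$$

For jointly distributed random vectors $w$ and $X$, Cauchy–Schwarz in each coordinate of $X$ gives

$$\|\mathbb E[w\otimes X]\|^2\le\|\mathbb E\,ww^\top\|_{\rm op}\,\mathbb E\|X\|^2. \tag{10}$$

**Lemma 1.** *Every configuration of unit vectors satisfies:*

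- *(a) $\mathcal A+m^2+\mathbb E_-s^2+\Lambda^2\le C\mathcal E$, and $\mathcal E\le\mathbb E_\mu h=\mathcal A+\mathbb E_-Ks$.*
- *(b) Each of $\|r_i\|$, $|\beta_x|$ and $|Z_y-1|$ is at most $C(m+\Lambda)$.*
- *(c) $\mathbb E_y|Z_y-1|\le C(m+\mathcal E)$, and $\langle w_i,r_i\rangle\ge-C(m+\mathcal E)$ for every $i$.*
- *(d) $\mathbb E_\mu|h|+\mathbb E_x|\beta_x|\le C(\mathcal E+m\sqrt\Lambda)$.*

*Proof.* If $X$ is centered and $|X|\le2$, then $e^X\ge1+X+X^2/4$, so $\log\mathbb Ee^X\ge\mathbb EX^2/8$. Hence

$$\mathcal E\ge\mathcal A+\langle\bar u,\bar v\rangle+\tfrac18\mathbb E_-\langle u-\bar u,v\rangle^2.$$

Because $\mathcal A\ge\frac12\|\bar u-\bar v\|^2$, the first two terms sum to at least $\frac12(\|\bar u\|^2+\|\bar v\|^2)$. This bounds $m^2$ and the last term by $C\mathcal E$, and consequently also $\mathcal A$ and $\mathbb E_-s^2$. Next,

$$\Lambda^2\le\|\Sigma\|_F^2=\mathbb E_-s^2+\tfrac14\|\Sigma_u-\Sigma_v\|_F^2\le\mathbb E_-s^2+\tfrac12\mathbb E_+(1-s^2)\le\mathbb E_-s^2+\mathcal A.$$

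Finally, $\mathbb E_\mu h-\mathcal E=\mathbb E_-K\log K\ge0$. This proves (a).

Let $q_x=\mathbb E_ys_{xy}^2$ and $q_y=\mathbb E_xs_{xy}^2$. Both are at most $2\Lambda$, and both have mean $\mathbb E_-s^2\le C\mathcal E$. Since $\langle\bar u,v_y\rangle^2\le q_y$, Taylor expansion gives

$$Z_y=1+\langle\bar u,v_y\rangle+O(q_y),\qquad K_{xy}=1+s_{xy}-\langle\bar u,v_y\rangle+O(s_{xy}^2+q_y).$$

Thus $(K_{xy}-1)^2\le C(s_{xy}^2+q_y)$ and $\beta_x=\langle u_x-\bar u,\bar v\rangle+O(q_x+\mathbb E_-s^2)$. Together with $\mathbb E_x|\langle u_x,\bar v\rangle|\le m\sqrt{2\Lambda}$, these expansions prove all the claims about $Z$ and $\beta$.

Write $r_x=\bar v+\mathbb E_y(K_{xy}-1)v_y$. By (10), $\|r_x\|\le m+C\Lambda$. By Cauchy–Schwarz,

$$\mathbb E_x|\langle u_x,r_x\rangle|\le m\sqrt{2\Lambda}+\mathbb E_-|(K-1)s|\le m\sqrt{2\Lambda}+C\mathcal E.$$

The same estimates apply to $r_y=\bar u+\mathbb E_x(K_{xy}-1)u_x$. This completes (b) and (d).

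For the rest of (c), use $se^s\ge s$. It gives $\langle v_y,r_y\rangle\ge\langle\bar u,v_y\rangle/Z_y\ge-em$ and

$$\langle u_x,r_x\rangle\ge\mathbb E_y[s_{xy}/Z_y]\ge-m-e\,\mathbb E_y|Z_y-1|.\qquad\square$$

Put $\alpha=\eta/(1+\eta)$ and $n_i=\|w_i-\alpha g_i\|$. The update (2) becomes

$$w_i^+=\frac{w_i-\alpha g_i}{n_i}=\frac{(1-\alpha)w_i+\alpha(QW)_i-\alpha r_i}{n_i}. \tag{11}$$

**Lemma 2.** *One update satisfies:*

- *(a) $-\mathbb E_\mu\log n_i\ge\eta\mathcal E/2$.*
- *(b) $-C\eta\le\log n_i\le C\eta(m+\mathcal E)$ for every $i$.*
- *(c) $m^+\le(1-\alpha/2)m+C\alpha\mathcal E$.*

*Proof.* We have $\|w_i-(QW)_i\|^2\le2\delta_i$, so Lemma 1(a,b) gives $\|g_i\|^2\le4\delta_i+C\mathcal E$. Also

$$\log n_i\le\tfrac12(n_i^2-1)=-\alpha h_i+\tfrac12\alpha^2\|g_i\|^2.$$

Averaging gives $-\mathbb E_\mu\log n_i\ge(\alpha-C\alpha^2)\mathcal E$, which is (a) for small $\eta_0$.

For a single $i$, the right side is at most $-(\alpha-2\alpha^2)\delta_i-\alpha\langle w_i,r_i\rangle+C\alpha^2\mathcal E$. Lemma 1(c) gives the upper bound in (b). The lower bound follows from $\|g_i\|\le10$.

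For (c), expand $w_i^+=w_i-\alpha(g_i-h_iw_i)+O(\alpha^2\|g_i\|^2)$. Average over each side and use (9) and Lemma 1(a,d). For an absolute constant $C'$,

$$m^+\le(1-\alpha)m+C'\alpha(\mathcal E+m\mathcal E^{1/4}).$$

If $C'\mathcal E^{1/4}\le1/2$, this is (c). Otherwise $m\mathcal E^{1/4}\le2(2C')^3\mathcal E$, and (c) follows again. $\square$

### A.2 Convergence

We use two published facts.

- *The Łojasiewicz inequality* (see [18]). For a real-analytic function $F$ and a point $W^*$, there are $a\in(0,1)$ and $b>0$ such that $|F-F(W^*)|^{1-a}\le b\|\operatorname{grad}F\|$ near $W^*$.
- *Saddle avoidance* [19, Theorem 2]. Suppose a $C^1$ self-map of a manifold has an everywhere invertible differential. Then only a null set of initial points converges to fixed points at which the differential has an eigenvalue of modulus greater than 1.

**Lemma 3.** *Allow separate step sizes $\eta_i\in(0,\eta_0]$.*

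- *(a) The loss is nonincreasing and the iterates converge to a fixed point. Fixed points are characterized by $g_i=h_iw_i$ for all $i$.*
- *(b) For almost every initial configuration, the Riemannian Hessian of $\mathcal E$ at the limit is positive semidefinite.*
- *(c) Given a neighborhood of a global minimizer, iterates that start sufficiently close to the minimizer never leave it.*

*Proof.* The gradient of $\mathcal E$ in $L^2(\mu)$ is $-2f$. With $\dot s=\langle\dot u,v\rangle+\langle u,\dot v\rangle$, its Euclidean second derivative is

$$\mathcal E''[\dot W]=-2\mathbb E_+\langle\dot u,\dot v\rangle+2\mathbb E_-K\langle\dot u,\dot v\rangle+\mathbb E_-K\dot s^2-\mathbb E_y(\mathbb E_xK\dot s)^2. \tag{12}$$

On the product of unit balls, this is at most $C\|\dot W\|_\mu^2$ in absolute value. So $f$ is $C$-Lipschitz there.

Let $\hat n_i=\|w_i+\eta_if_i\|$. Then

$$\eta_i\langle f_i,w_i^+-w_i\rangle=\tfrac12(1+\hat n_i)\|w_i^+-w_i\|^2,\qquad \eta_iP_if_i=\hat n_iP_i(w_i^+-w_i).$$

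For small $\eta_0$, the first identity gives $\mathcal E(W^+)\le\mathcal E(W)-\|W^+-W\|_\mu^2$. The second bounds the Riemannian gradient by a fixed multiple of $\|W^+-W\|_\mu$.

Fix $W^*$ and suppose that $E_t=\mathcal E(W^t)-\mathcal E(W^*)\ge0$ for all $t$. Whenever $W^t$ is near $W^*$, these two bounds, the Łojasiewicz inequality and concavity give

$$\|W^{t+1}-W^t\|_\mu\le b'(E_t^a-E_{t+1}^a),$$

with $b'$ independent of $t$. By telescoping, a trajectory that comes sufficiently close to $W^*$ has arbitrarily small remaining length. Taking $W^*$ to be an accumulation point proves convergence, and taking it to be a global minimizer proves (c). Since $\eta_i\|f_i\|<1$, a point is fixed exactly when each $f_i$ is parallel to $w_i$. This completes (a).

The differential of the update sends $\dot w_i$ to $\hat n_i^{-1}P_i^+(\dot w_i+\eta_i\dot f_i)$, where $P_i^+$ is the projection at $w_i^+$. It is injective on the tangent space, because $\|P_i^+-P_i\|\le C\eta_0$ and $\|\dot f\|_\mu\le C\|\dot W\|_\mu$.

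At a fixed point the differential equals $I-DH$, where $H$ is the Riemannian Hessian and $D=\operatorname{diag}(\eta_i/(2\hat n_i))$. The matrix $DH$ is similar to $D^{1/2}HD^{1/2}$. A negative eigenvalue of $H$ therefore gives an eigenvalue of $I-DH$ greater than 1, and saddle avoidance proves (b). $\square$

### A.3 A deterministic version of Theorem 1 and its proof

The noise is needed only to supply the test vectors $\xi_i$ in the following statement.

**Proposition 4.** *There is an absolute constant $C_0$ with the following property. Let $T=\eta t_0\ge1$ and $\kappa\in(0,1/2]$. Suppose there are vectors $\xi_i\in\mathbb R^d$ and a set $\mathcal G$ of indices such that*

1. *$\|\xi_i\|\le1$ and $\langle w_j^0,\xi_i\rangle\ge2\kappa$ whenever $i\in\mathcal G$ and $j\in B_i$;*
2. *$\mu(\mathcal G^c)\le1/(C_0T)$;*
3. *$\|\mathbb E_\mu\xi_i\xi_i^\top\|_{\rm op}\le\kappa^{C_0}/T^3$.*

*Then $\eta\sum_{t<t_0}\mathcal E(W^t)\le4\log(1/\kappa)$.*

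*Proof.* Write $S_t=\eta\sum_{k<t}\mathcal E(W^k)$. The constants $C$ below do not depend on $C_0$. Summing Lemma 2(c) gives

$$\eta\sum_{k<t}m_k\le C(1+S_t). \tag{13}$$

**Step 1: accumulated loss forces expansion.** Define the entrywise nonnegative matrices

$$F_t=\operatorname{diag}(1/n_i^t)\big((1-\alpha)I+\alpha Q\big),\qquad F_{\tau,t}=F_{\tau-1}\cdots F_t,\qquad F_{t,t}=I.$$

Let $G^t=F_{t,0}\mathbf 1$. By concavity of the logarithm,

$$\log G_i^{t+1}\ge(1-\alpha)\log G_i^t+\alpha(Q\log G^t)_i-\log n_i^t.$$

The measure $\mu$ is invariant under $Q$, so Lemma 2(a) gives the first bound below. The other two follow from Lemma 2(b) and (13):

$$\mathbb E_\mu\log G_i^t\ge S_t/2,\qquad e^{-C(1+S_t)}\le G_i^t\le e^{C\eta t}. \tag{14}$$

**Step 2: unit norm limits expansion.** Suppose the conclusion fails, and let $\tau\le t_0$ be the first time with $S_\tau>4\log(1/\kappa)$. Since $\mathcal E\le3$, we have $S_\tau\le4\log(1/\kappa)+1$. By (14), $G_j^t\ge\kappa^{C}$ for all $j$ and all $t\le\tau$.

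Iterating (11) gives

$$w_i^\tau=\sum_jF_{\tau,0}(i,j)\,w_j^0-\alpha\sum_{t<\tau}\sum_jF_{\tau,t+1}(i,j)\,\frac{r_j^t}{n_j^t}.$$

Row $i$ of $F_{\tau,0}$ is supported on $B_i$ and sums to $G_i^\tau$. Since $F_{\tau,t+1}G^{t+1}=G^\tau$, row $i$ of $F_{\tau,t+1}$ sums to at most $\kappa^{-C}G_i^\tau$. Also, $K\le e^2$ implies $|\langle r_j^t,\xi\rangle|\le C(\xi^\top\Sigma_t\xi)^{1/2}$ for every $j$ and every vector $\xi$.

Take the inner product with $\xi_i$. For $i\in\mathcal G$ and an absolute constant $C_1$,

$$1\ge\langle w_i^\tau,\xi_i\rangle\ge G_i^\tau\big(2\kappa-\kappa^{-C_1}D_i\big),\qquad D_i=\eta\sum_{t<\tau}(\xi_i^\top\Sigma_t\xi_i)^{1/2}.$$

Hence $G_i^\tau\le1/\kappa$ whenever $i\in\mathcal G$ and $D_i\le\kappa^{C_1+1}$.

**Step 3: few indices are exceptional.** Cauchy–Schwarz, hypothesis 3 and $\operatorname{tr}\Sigma_t=1$ give

$$\mathbb E_\mu D_i^2\le T\eta\sum_{t<\tau}\operatorname{tr}\big(\Sigma_t\,\mathbb E_\mu\xi_i\xi_i^\top\big)\le\kappa^{C_0}/T.$$

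This estimate needs no independence between $\Sigma_t$ and the $\xi_i$. By Markov's inequality, the indices with $G_i^\tau>1/\kappa$ have mass at most $(C_0^{-1}+\kappa^{C_0-2C_1-2})/T$. On those indices, $\log G_i^\tau\le CT$. Therefore

$$2\log(1/\kappa)<S_\tau/2\le\mathbb E_\mu\log G_i^\tau\le\log(1/\kappa)+C\big(C_0^{-1}+\kappa^{C_0-2C_1-2}\big).$$

For large $C_0$ the last term is less than $\log2$, a contradiction. $\square$

*Proof of Theorem 1.* Set

$$\kappa=\frac{\sigma}{24\sqrt V}\ge(\sigma/V)^6,\qquad \xi_i=\frac1{2\sqrt{|B_i|}}\sum_{l\in B_i}\zeta_l.$$

We verify the three hypotheses of Proposition 4.

**Hypotheses 1 and 2.** For $j\in B_i$, the variable $X_{ij}=\langle p_j+\sigma\zeta_j,\sum_{l\in B_i}\zeta_l\rangle$ has mean $\sigma$ and variance at most $CV/d$. Let $\mathcal G$ consist of the indices $i$ such that $\|\xi_i\|\le1$ and, for every $j\in B_i$, both $X_{ij}\ge\sigma/2$ and $\|\zeta_j\|\le2$. For such $i$ and $j$,

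$$\langle w_j^0,\xi_i\rangle\ge\frac{\sigma/2}{3\cdot2\sqrt V}=2\kappa.$$

Both $\|\zeta_j\|^2$ and $\|2\xi_i\|^2$ have mean 1 and variance $2/d$. Chebyshev's inequality and a union bound over $B_i$ give $\Pr(i\notin\mathcal G)\le CV^2/(\sigma^2d)$.

By Markov's inequality, hypothesis 2 fails with probability at most $CC_0TV^2/(\sigma^2d)$. If $C_2$ denotes the exponent in (5), then $T\le d^{1/3}(\sigma/V)^{C_2/3}$. So the failure probability is at most $\frac12d^{-2/3}$ when $C_2$ is large.

**Hypothesis 3.** Let $M_{ij}=\sqrt{\mu_i/|B_i|}\,\mathbf 1[j\in B_i]$, and let $\Xi$ be the matrix with rows $\zeta_j$. Then $\mathbb E_\mu\xi_i\xi_i^\top=\frac14(M\Xi)^\top M\Xi$ and $\|M\|_F=1$. For any vector $b$,

$$\|Mb\|^2\le\sum_i\mu_i\sum_{j\in B_i}b_j^2=\sum_j\mu(B_j)\,b_j^2\le\nu\|b\|^2.$$

The Chevet–Gordon inequality [20, Proposition 10.1] states that $\mathbb E\|M\Xi\|_{\rm op}\le\|M\|_{\rm op}+\|M\|_F/\sqrt d$. The norm $\|M\Xi\|_{\rm op}$ is a $\sqrt{\nu/d}$-Lipschitz function of a standard Gaussian matrix. By Gaussian concentration, it is at most $2\sqrt\nu+d^{-1/2}$ except with probability $e^{-d/2}$.

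On this event, $\|\mathbb E_\mu\xi_i\xi_i^\top\|_{\rm op}\le2(\nu+1/d)$, so (5) implies hypothesis 3 once $C_2\ge6C_0+1$. Condition (5) also forces $d\ge2^{C_2}$, so $e^{-d/2}\le\frac12d^{-2/3}$.

**Conclusion.** Proposition 4 and (13) give $\eta\sum_{t<t_0}(\mathcal E(W^t)+m_t)\le C\ell$, which proves (6). In particular, some $k<t_0$ has $\mathcal E(W^k)+m_k\le C\ell/T$.

For all $t\ge k$, Lemma 3(a) gives $\mathcal E(W^t)\le\mathcal E(W^k)$. Induction with Lemma 2(c) then gives $m_t\le\max\{m_k,C\mathcal E(W^k)\}$. Now (7) follows from Lemma 1(a) and $\mathbb E_y\langle v_y,z\rangle^2\le2\Lambda$. $\square$

### A.4 Proof of Theorem 2

We first establish two inequalities. The first uses locality to remove the interaction terms from the Hessian. For a scalar function $\varphi$ on the indices, write $\mathcal D(\varphi)=\frac12\mathbb E_+(\varphi_x-\varphi_y)^2$.

**Lemma 5.** *At a fixed point with positive semidefinite Riemannian Hessian, every tangent vector $\dot W$ satisfies*

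$$\mathbb E_\mu h\|\dot w\|^2\le\tfrac12\mathbb E_+\|\dot u-\dot v\|^2+\tfrac12\mathbb E_-K\big(\langle\dot u,v\rangle^2+\langle u,\dot v\rangle^2\big)+C\rho\|\dot W\|_\mu^2. \tag{15}$$

*Consequently, every $\varphi$ with $|\varphi|\le1$ satisfies*

$$\mathbb E_\mu h\varphi^2-\mathcal D(\varphi)\le\frac{2\mathcal A}{d-1}+\Big(C\rho+\frac{1+C(m+\Lambda)}{d-1}\Big)\|\varphi\|_\mu^2. \tag{16}$$

*Proof.* The Riemannian Hessian equals (12) plus $2\mathbb E_\mu(1-h)\|\dot w\|^2$. Dropping the last, nonpositive term of (12), we obtain

$$\mathbb E_\mu h\|\dot w\|^2\le\tfrac12\mathbb E_+\|\dot u-\dot v\|^2+\mathbb E_-K\langle\dot u,\dot v\rangle+\tfrac12\mathbb E_-K\dot s^2.$$

Let $\chi$ attain the minimum in (4), and put $\Gamma_{xy}=\langle\chi_x,\chi_y\rangle$. Apply the inequality to $(\chi_{ik}\dot w_i)_i$ and sum over the coordinates $k$ of $\chi$. The result is (15) with its last term replaced by

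$$\mathbb E_+(1-\Gamma)\langle\dot u,\dot v\rangle+\mathbb E_-\Gamma K\big(\langle\dot u,\dot v\rangle+\langle\dot u,v\rangle\langle u,\dot v\rangle\big).$$

The first of these terms is at most $\frac12\mathbb E_+(1-\Gamma)(\|\dot u\|^2+\|\dot v\|^2)\le\rho\|\dot W\|_\mu^2$.

For the second, let $\Phi(w)=\bigoplus_{k\ge0}w^{\otimes k}/\sqrt{k!}$, so that $\langle\Phi(u),\Phi(v)\rangle=e^{s}$. Define

$$\mathsf a_x=\Phi(u_x)\otimes\big(\dot u_x\oplus(\dot u_x\otimes u_x)\big),\qquad \mathsf b_y=Z_y^{-1}\Phi(v_y)\otimes\big(\dot v_y\oplus(v_y\otimes\dot v_y)\big).$$

The second term equals $\langle\mathbb E_x\chi_x\otimes\mathsf a_x,\ \mathbb E_y\chi_y\otimes\mathsf b_y\rangle$. We have $\|\mathsf a_x\|\le C\|\dot u_x\|$ and $\|\mathsf b_y\|\le C\|\dot v_y\|$, so (10) bounds it by $C\rho\|\dot W\|_\mu^2$. This proves (15).

Now take $\dot w_i=\varphi_iP_i\mathbf e_k$ and sum (15) over an orthonormal basis $\mathbf e_1,\dots,\mathbf e_d$. We use $\operatorname{tr}P_i=d-1$ and $\operatorname{tr}P_xP_y=d-2+s^2$. The left side becomes $(d-1)\mathbb E_\mu h\varphi^2$. The three terms on the right become, in order:

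- $(d-1)\mathcal D(\varphi)+\mathbb E_+(1-s^2)\varphi_x\varphi_y\le(d-1)\mathcal D(\varphi)+2\mathcal A$;
- $\frac12\mathbb E_-K(1-s^2)(\varphi_x^2+\varphi_y^2)\le(1+\max_x|\beta_x|)\|\varphi\|_\mu^2$;
- $C\rho(d-1)\|\varphi\|_\mu^2$.

Dividing by $d-1$ and using Lemma 1(b) gives (16). $\square$

The second inequality says that the repulsion is nearly positive definite, even though anchors and futures have separate representations.

**Lemma 6.** *For every configuration and every orthogonal projection $\Pi$,*

$$\mathbb E_-K\langle\Pi u,\Pi v\rangle\ge\|\Pi\Sigma\|_F^2-m^2-C\Lambda\mathcal A-C(m+\Lambda)\,\mathbb E_y\big[|Z_y-1|\,\|\Pi v_y\|\big]. \tag{17}$$

*Proof.* We have $K-e^s=(1-Z_y)K$. Replacing $K$ by $e^s$ therefore changes the left side by $\mathbb E_y(1-Z_y)\langle r_y,\Pi v_y\rangle$. By Lemma 1(b), the last term of (17) accounts for this change.

Put $X_k=\mathbb E_x\Pi u\otimes u^{\otimes k}$ and $Y_k=\mathbb E_y\Pi v\otimes v^{\otimes k}$. Then

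$$\mathbb E_-e^s\langle\Pi u,\Pi v\rangle=\langle\Pi\bar u,\Pi\bar v\rangle+\sum_{k\ge1}\frac{\|X_k+Y_k\|^2-\|X_k-Y_k\|^2}{4\,k!}.$$

The first term is at least $-m^2$, and $X_1+Y_1=2\Pi\Sigma$.

The difference $u^{\otimes(k+1)}-v^{\otimes(k+1)}$ telescopes into $k+1$ tensors. Each has one factor $u-v$ and $k\ge1$ factors equal to $u$ or $v$. Applying (10) under $\mathbb E_+$ to one of the latter factors gives $\|X_k-Y_k\|\le2(k+1)\sqrt{\Lambda\mathcal A}$. Summing over $k$ proves (17). $\square$

*Proof of Theorem 2.* The law (3) has a density on the product of spheres. By Lemma 3, the limit is almost surely a fixed point with positive semidefinite Hessian. We work at this point and put

$$\omega=\rho+1/d,\qquad \Delta=\rho+d^{-3/2}.$$

Since $\rho\le1$, both $\omega^{3/2}$ and $\omega^2$ are $O(\Delta)$.

For a unit vector $z$, let $\varphi^z_i=\langle w_i,z\rangle$. Take the inner product of $h_iw_i=g_i$ with $\varphi_i^zz$ and average over anchors. With $\varphi=\varphi^z$, this gives

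$$\mathbb E_xh_x\varphi_x^2=\mathbb E_x\varphi_x^2-\mathbb E_+\varphi_x\varphi_y+\mathbb E_-K\varphi_x\varphi_y.$$

The same identity holds for futures. Their half-sum and difference are

$$\mathbb E_\mu h\varphi^2-\mathcal D(\varphi)=\mathbb E_-K\varphi_x\varphi_y,\qquad \mathbb E_x\varphi_x^2-\mathbb E_y\varphi_y^2=\mathbb E_xh_x\varphi_x^2-\mathbb E_yh_y\varphi_y^2. \tag{18}$$

**Step 1: coarse bounds.** Lemma 1(a) and (16) with $\varphi\equiv1$ give $\mathcal E\le\mathbb E_\mu h\le C\omega$. Fixed points do not depend on the step sizes, so Lemma 2(c) gives $m\le C\mathcal E$. Thus $m$, $\mathcal A$ and $\mathbb E_y|Z_y-1|$ are all $O(\omega)$.

Let $z$ be a top eigenvector of $\Sigma$, and take $\Pi=zz^\top$ and $\varphi=\varphi^z$. Then $\|\varphi\|_\mu^2=\|\Pi\Sigma\|_F=\Lambda$. Combining (16), (17) and (18),

$$\Lambda^2\le m^2+C\Lambda\mathcal A+C(m+\Lambda)\,\mathbb E_y|(Z_y-1)\varphi_y|+\frac{2\mathcal A}{d-1}+\Big(C\rho+\frac{1+C(m+\Lambda)}{d-1}\Big)\Lambda. \tag{19}$$

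Hence $\Lambda^2\le C\omega(\omega+\Lambda)$, so $\Lambda\le C\omega$. By Lemma 1(b), each of $\|r_i\|$, $|\beta_x|$ and $|Z_y-1|$ is now $O(\omega)$.

**Step 2: alignment.** Use (17) with $\Pi=I$, together with $\|\Sigma\|_F^2\ge1/d$, for a lower bound. Use (16) with $\varphi\equiv1$ for an upper bound. We obtain

$$\mathcal A+\frac1d-C\omega^2\le\mathbb E_\mu h\le\frac1d+C(\rho+\omega^2). \tag{20}$$

Therefore $\mathcal A\le C(\rho+d^{-2})$, which is the alignment claim. Since $h_i=\delta_i+\langle w_i,r_i\rangle$, it also follows that for every unit vector $z$,

$$\mathbb E_\mu|h|(\varphi^z)^2\le\mathcal A+C\omega\Lambda\le C\Delta. \tag{21}$$

**Step 3: the means.** By (9), $\bar u=\mathbb E_xh_xu_x$ and $\bar v=\mathbb E_yh_yv_y-\mathbb E_x\beta_xu_x$. The parts involving $\delta_i$ contribute at most $2\mathcal A$ to $m$. By (10), the remaining parts contribute at most $C\omega\sqrt\Lambda$. Hence $m\le C\Delta$, which is the first bound in (8).

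**Step 4: the upper bound $\Lambda\le1/d+C\Delta$.** If $\rho\ge1/d$, this follows from Step 1. Otherwise $1/d\le\Lambda\le C/d$ and $\Delta\le2\Lambda$. In (19), we then have $\mathbb E_y|(Z_y-1)\varphi_y|\le C\omega\sqrt\Lambda$, so the third term is $O(\Lambda d^{-3/2})$. By Steps 2 and 3, the first, second and fourth terms are $O(\Lambda\Delta)$. The last term is at most $\Lambda(1/d+C\Delta)$. Dividing by $\Lambda$ proves the bound.

**Step 5: the lower bound.** Let $z$ be any unit vector and $\varphi=\varphi^z$. Apply (15) to $\dot w_i=P_iz$, for which $\|\dot w_i\|^2=1-\varphi_i^2$. By (20) and (21), the left side is at least $1/d-C\Delta$.

On the right, $\|\dot u-\dot v\|^2\le\|uu^\top-vv^\top\|_{\rm op}^2=1-s^2$, so the first term is at most $\mathcal A$. The second term is

$$\tfrac12\mathbb E_-K\big[(\varphi_y-s\varphi_x)^2+(\varphi_x-s\varphi_y)^2\big]\le z^\top\Sigma z+C\omega^{3/2}.$$

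Here we used $|\beta_x|\le C\omega$, the bound $\mathbb E_-s^2(\varphi_x^2+\varphi_y^2)\le C\Lambda^2$, and the Cauchy–Schwarz bound $\mathbb E_-|s\varphi_x\varphi_y|\le(2\Lambda)^{3/2}$. The third term is at most $C\rho$. Thus $z^\top\Sigma z\ge1/d-C\Delta$.

Steps 4 and 5 show that the average of $\mathbb E_x\varphi_x^2$ and $\mathbb E_y\varphi_y^2$ is $1/d+O(\Delta)$. By (18) and (21), their difference is $O(\Delta)$. This proves the second bound in (8) for both anchors and futures. $\square$

### A.5 Proof of Theorem 3

We solve exactly the orthogonal system that [1] analyzes approximately, and then compare the random system with it.

**The orthogonal system.** In $\mathbb R^{2N+1}$, take an orthonormal basis $z,\mathbf e_1,\dots,\mathbf e_{2N}$. Start from $u_k^0=cz+\sigma\mathbf e_k$ and $v_k^0=cz+\sigma\mathbf e_{N+k}$, and put

$$b_k^\pm=(u_k^0-\bar u^0)\pm(v_k^0-\bar v^0).$$

The families $\{\bar u^0,\bar v^0\}$, $\{b_k^+\}$ and $\{b_k^-\}$ span mutually orthogonal subspaces. Within each of the last two families, the inner products are $2\sigma^2(\mathbf 1[k=l]-1/N)$. We claim that

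$$u_k^t=a_t\bar u^0+a_t^+b_k^++a_t^-b_k^-,\qquad v_k^t=a_t\bar v^0+a_t^+b_k^+-a_t^-b_k^-.$$

This holds at $t=0$ with coefficients $(1,\frac12,\frac12)$. If it holds at time $t$, then the logits take one diagonal value and one off-diagonal value. Let $K_t\in[e^{-2},e^2]$ be the off-diagonal value of $K$. The forces on $u_k$ and $v_k$ are then $K_t(v_k-\bar v)$ and $K_t(u_k-\bar u)$. All updated vectors have the same norm, so the claim persists, with

$$(a_{t+1},a_{t+1}^+,a_{t+1}^-)\ \propto\ \big(a_t,\ (1+\eta K_t)a_t^+,\ (1-\eta K_t)a_t^-\big).$$

Since $\|b_k^+\|\ge\sigma$, we have $a_t^+\le1/\sigma$. Therefore

$$|\langle w_i^t,z\rangle|=|c|\,a_t\le\frac2\sigma(1+\eta e^{-2})^{-t}\le\frac2\sigma e^{-\eta t/8}.$$

Also $a_t^-/a_t^+\to0$. So $u_k^t$ and $v_k^t$ both converge to $b_k^+/\|b_k^+\|$, and these vectors form a regular simplex orthogonal to $z$.

**Part (a).** Let $\mathsf G$ be the Gram matrix of $z$ and the $2N$ representations. We measure it in the maximum-entry norm. Before normalization, an update sends $\mathsf G$ to $(I+\eta\mathsf M)\mathsf G(I+\eta\mathsf M)^\top$, where $\mathsf M$ holds the coefficients of $f$ in (2) and has a zero row for $z$.

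The rows of $\mathsf M$ have $\ell_1$ norm at most $C$, and they are $C$-Lipschitz in $\ell_1$ as functions of $\mathsf G$. The unnormalized matrix is thus $\mathsf G+\eta\Psi(\mathsf G)$, where $\Psi$ is bounded by $C$ and is $C$-Lipschitz. Its diagonal entries are $1+\eta\Psi_{ii}$. Hence the normalized update is $(1+C\eta)$-Lipschitz on Gram matrices with unit diagonal, whatever their rank.

By Bernstein's inequality and a union bound, with probability at least $1-\theta$, the initial Gram matrix is within $C\sqrt{\log(N/\theta)/d}$ of that of the orthogonal system. (The claim is trivial when this bound exceeds 2.) Iterating the Lipschitz bound proves (a).

**Part (b).** The simplex is a global minimizer of $\mathcal E$. We recall the standard argument (cf. [6]). The loss is convex in the logit matrix and invariant under relabeling the pairs. Averaging over relabelings gives

$$\mathcal E\ge1+\log\Big(\frac1N+\frac{N-1}Ne^{-J}\Big),\qquad J=\frac N{N-1}\,\mathbb E_+\langle u-\bar u,v-\bar v\rangle\le\frac N{N-1}.$$

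The simplex attains equality in both inequalities.

The update commutes with isometries and stays in the span of the initial vectors. We may therefore express the random system in $\mathbb R^{2N+1}$ using Gram–Schmidt coordinates, with $z$ first. As $d\to\infty$, its initial configuration converges in probability to that of the orthogonal system.

Fix a neighborhood of the limiting simplex, and choose a smaller open one as in Lemma 3(c). The orthogonal trajectory enters the smaller neighborhood after finitely many steps. By continuity, the random trajectory does so with probability tending to 1, and it then remains in the larger neighborhood forever. Since that neighborhood was arbitrary, (b) follows. $\square$
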